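\documentclass[11pt]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmtn}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{When is a common factor free? The Bayes risk of sparse multiple testing for correlated normal statistics at every loss ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Bhandari study asymptotic Bayes optimality under sparsity (ABOS) for $m$ equicorrelated normal statistics. To match an oracle that observes the common factor, they assume $\log(\delta/p)=o(m)$, where $p$ is the proportion of signals and $\delta$ is the ratio of the two losses. We ask why the losses should have any bearing on whether dependence can be removed. We show that the obstruction is real. With correlation $\rho$, the oracle can be matched if and only if $\rho\log(\delta/p)\le(1+o(1))\,m\log(\sqrt m/p)$. Centring at the sample mean fails earlier, at a second sharp threshold. The first threshold is an instance of a general formula. For every correlation matrix with smallest eigenvalue bounded away from zero, and every $p$ decaying faster than all powers of $\log m$, we find the Bayes risk with its exact constant, for all loss ratios in the framework of Bogdan, Chakrabarti, Frommlet and Ghosh. The risk is determined by the conditional variance of each statistic after a worst-case deletion of other coordinates, at a fixed price per deleted coordinate. The deleted sets may be arbitrarily large, and no sparsity or factor structure of the matrix is needed. The formula also gives the optimal power under Bayesian FDR control.
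\end{abstract}

\section{Introduction:}
Large studies test many hypotheses at once, and typically few of them are false. The frequentist approach fixes an error rate, such as the $FDR$ of \citet{BH95}, and seeks power under that constraint. The Bayesian approach assigns losses to the two kinds of error and minimizes the expected total. \citet{BCFG11} connected the two for independent normal statistics. They computed the Bayes risk under sparsity, called a rule ABOS if its risk is asymptotically equivalent to it, and gave conditions for $FDR$ controlling rules to be ABOS. Other distributions and priors were treated by \citet{NR12}, \citet{FB13} and \citet{DG13}.

\citet{RB22} considered $m$ equicorrelated statistics. These are independent variables plus an unobserved common factor, which they remove by subtracting the sample mean. Their comparison with the independent problem uses one additional condition,
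\begin{equation}\label{rb}
\log(\delta/p)=o(m),
\end{equation}
where $p$ is the proportion of signals and $\delta$ is the loss for a false rejection divided by the loss for a missed signal. \citet{GC26} obtained the Bayes risk for one-factor models with unequal loadings and proved that several stepwise rules are ABOS. Under their calibration conditions too, observing the factor gives no first-order gain.

Other dependence structures have been studied with an emphasis on rates. \citet{HJ10} and \citet{LZ14} showed that regressing a statistic on all the others strengthens a sparse signal. Residuals computed after deleting coordinates appear in the step-down method of \citet{CSX09}. Closest in spirit to our formula is the minimax Hamming rate of \citet{JZZ14}, which trades the number of signals in a small configuration against a Gaussian quadratic form. That result assumes a sparse Gram matrix, involves configurations of bounded size, and holds up to logarithmic factors. Minimax rates for detection and estimation under equicorrelation are due to \citet{KG21,KG23}.

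In this paper we ask whether a condition like \eqref{rb} is needed at all. It is a surprising condition, since the accuracy with which a factor can be estimated does not depend on the losses. But a large null statistic can be produced by a large value of the factor, if the other coordinates carry signals that happen to cancel it. The data then look like a single signal among typical nulls. When false rejections are expensive enough, the Bayes rule must guard against this event.

We prove that such cancellations are the only obstruction, for general correlation matrices. With $u$ the signal variance and $f=(1-p)/p$, the optimal cutoff $c_i$ for the $i$-th hypothesis is given by
\[
c_i^2=\max_{S\not\ni i}\ \big\{\log(uf^2\delta^2)-|S|\log(uf^2)\big\}\,V_i(S),
\]
where $V_i(S)$ is the variance of the $i$-th noise variable given the other noise variables outside $S$. The maximizing set can contain all $m-1$ other coordinates, so an argument based on small neighbourhoods does not suffice.

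The article is organised as follows. Section \ref{s2} describes the model and two lemmas. Section \ref{s3} proves the general formula. Section \ref{s4} returns to equicorrelation and replaces \eqref{rb} by two sharp thresholds, one for the Bayes rule and one for the centred statistics. Section \ref{s5} treats Bayesian FDR control, and Section \ref{s6} discusses the limits of the results.

\section{Setup and assumptions:}\label{s2}
We observe $X=\mu+\xi\in\mathbb R^m$. Here $\xi\sim MVN(0,\Sigma)$ for a known correlation matrix $\Sigma$. Independently of $\xi$, the pairs $(\theta_i,\mu_i)$, $i=1(1)m$, are i.i.d., with
\[
\theta_i\sim\text{Bernoulli}(p),\qquad \mu_i=0\ \text{ if }\theta_i=0,\qquad \mu_i\sim N(0,u)\ \text{ if }\theta_i=1 .
\]
We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i=1$. The small normal null effects allowed by \citet{RB22} are covered by moving them into $\xi$ and rescaling.

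A test of $H_{0i}$ may use all of $X$. Let $t_{1i}$ and $t_{2i}$ be its error probabilities given $\theta_i=0$ and $\theta_i=1$, and let $\delta_0$ and $\delta_A$ be the corresponding losses. Put
\[
\delta=\frac{\delta_0}{\delta_A},\qquad f=\frac{1-p}{p},\qquad v=uf^2\delta^2,\qquad w=uf^2,\qquad \Psi(c)=2\Phi(c/\sqrt u)-1 .
\]
The risk of a rule is
\begin{equation}\label{risk}
R=\sum_{i=1}^m\{\delta_0(1-p)t_{1i}+\delta_Ap\,t_{2i}\}=p\delta_A\sum_{i=1}^m\big(\sqrt{v/u}\;t_{1i}+t_{2i}\big).
\end{equation}
Its minimum over all rules based on $X$ is $R_{opt}$, and a rule is ABOS if $R/R_{opt}\to1$. All parameters depend on $m$, and limits are taken as $m\to\infty$.

\begin{asmtn}\label{a1}
$p\to0$, $u\to\infty$, $v\to\infty$ and $(\log v)/u\to C\in(0,\infty)$. The eigenvalues of $\Sigma$ are at least a fixed $\lambda>0$.
\end{asmtn}

The first sentence is the framework of \citet{BCFG11}. They show that for $\Sigma=I$ it implies
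\begin{equation}\label{bog}
R_{opt}=(1+o(1))\,mp\delta_A\{2\Phi(\sqrt C)-1\}.
\end{equation}
It places no upper bound on $\delta$, and it gives $\log v\sim2\log(\delta/p)$. For a general $\Sigma$ our upper bound on the risk needs one more assumption. It holds, for instance, whenever $p\le m^{-\beta}$ for some $\beta>0$.

\begin{asmtn}\label{a2}
$\log\log m=o(\log(1/p))$.
\end{asmtn}

In proofs we abbreviate
\[
n=\log v,\qquad \ell=\log w .
\]
Thus $n\asymp u$ and $\ell\to\infty$. Inequalities are asserted for large $m$, and all error terms are uniform in $i$. We often use $2\{1-\Phi(x)\}\le e^{-x^2/2}$ for $x\geq 0$, and the fact that changing $c$ by $\eps\sqrt n$ changes $\Psi(c)$ by $O(\eps)$.

Let $I_i=\{1,\dots,m\}\setminus\{i\}$. For $S\subset I_i$ define the vector $a^S$ (which also depends on $i$) and the variance $V_i(S)$ by
\[
\langle a^S,\xi\rangle=\xi_i-\EE(\xi_i\mid \xi_j,\ j\in I_i\setminus S),\qquad V_i(S)=\operatorname{Var}\langle a^S,\xi\rangle .
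\]
So $a^S_i=1$, and $a^S$ vanishes on $S$. Our cutoffs are
\begin{equation}\label{ci}
c_i^2=\max_{S\subset I_i}\ (\log v-|S|\log w)\,V_i(S).
\end{equation}

\begin{lma}\label{reg}
We have $\lambda\le\lambda\|a^S\|_2^2\le V_i(S)\le1$, and hence $\lambda n\le c_i^2\le n$. The vector $b=\Sigma a^S/V_i(S)$ has $b_i=1$, vanishes on $I_i\setminus S$, and satisfies $\|b\|_\infty\le\lambda^{-1/2}$.
\end{lma}
\begin{proof}
The first claim follows from $V_i(S)=(a^S)'\Sigma a^S\le\operatorname{Var}\xi_i$. For the second, note that $V_i(S)b_j=\operatorname{Cov}(\xi_j,\langle a^S,\xi\rangle)$. Now use the orthogonality of a residual to its regressors and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma takes the place of a factor decomposition. It says that the large coordinates of $\xi$ follow one of a small number of patterns, even on very rare events. Its proof is the standard packing argument for the dual Sudakov inequality; see \citet[Section 3.3]{LT91}.

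\begin{lma}\label{net}
Let $m\ge2$ and $L\ge\max(4,\log m)$. There is a set $\mathcal N\subset\mathbb R^m$ with $|\mathcal N|\le2e^{n/(2L)}$ such that
\[
\PP\big(\|\xi-h\|_\infty\le5L\text{ for some }h\in\mathcal N\big)\ge1-v^{-1/2}.
\]
\end{lma}
\begin{proof}
The cube $\mathcal C=[-2\sqrt L,2\sqrt L]^m$ has $\PP(\xi\in\mathcal C)\ge1-me^{-2L}\ge1/2$. Let $\mathcal E=\{h:h'\Sigma^{-1}h\le n\}$, and let $\mathcal N$ be a maximal subset of $\mathcal E$ whose points are more than $4L$ apart in $\|\cdot\|_\infty$. The cubes $h/\sqrt L+\mathcal C$, $h\in\mathcal N$, are disjoint. By the formula for a shifted normal density, the symmetry of $\mathcal C$ and Jensen's inequality, each has probability at least $e^{-n/(2L)}/2$. This bounds $|\mathcal N|$.

The Gaussian isoperimetric inequality \citep{B75} says that $\PP(\xi\in\mathcal C)\ge1/2$ implies $\PP(\xi\in\mathcal C+\mathcal E)\ge\Phi(\sqrt n)$, which is at least $1-v^{-1/2}$. Every point of $\mathcal C+\mathcal E$ is within $4L+2\sqrt L\le5L$ of $\mathcal N$.
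\end{proof}

\section{The Bayes risk for a general correlation matrix:}\label{s3}

\begin{thm}\label{main}
Under Assumptions \ref{a1} and \ref{a2},
\[
R_{opt}=(1+o(1))\,p\delta_A\sum_{i=1}^m\Big\{2\Phi\Big(\frac{c_i}{\sqrt u}\Big)-1\Big\},
\]
with $c_i$ as in \eqref{ci}. The lower bound on $R_{opt}$ needs only Assumption \ref{a1}.
\end{thm}

The proof rests on two lemmas. The first shows that a signal below $c_i$ can be imitated under the null hypothesis.

\begin{lma}\label{lower}
Let Assumption \ref{a1} hold and fix $\eps\in(0,1)$. Uniformly over all tests of $H_{0i}$,
\[
t_{2i}\ge\Psi((1-\eps)c_i)-v^{1/2-\eps\lambda/4}\,t_{1i}-o(1).
\]
\end{lma}
\begin{proof}
Let $S$ attain the maximum in \eqref{ci}, so that $|S|\le n/\ell$. Write $V=V_i(S)$ and $a=a^S$, and take $b$ from Lemma \ref{reg}. For $|x|\le(1-\eps)c_i$,
\begin{equation}\label{budget}
x^2/V+|S|\ell\le n-\eps c_i^2/V\le(1-\eps\lambda)n .
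\end{equation}

Put $\eta=\lambda/2$ and write $\xi=\zeta+\zeta'$ with independent centred normal summands. Here $\zeta'_j$, $j\in S$, are i.i.d.\ $N(0,\eta)$ and $\zeta'$ vanishes off $S$. This is possible because $\Sigma\succeq\lambda I$. Since $a$ vanishes on $S$, we have $\operatorname{Cov}(\zeta)a=\Sigma a=Vb$. For $j\in S$ the variables $Y_j=\mu_j+\zeta'_j$ are independent with density $g=(1-p)\phi_\eta+p\phi_{\eta+u}$, where $\phi_s$ is the $N(0,s)$ density.

Let $P$ be the law of $(\zeta,(Y_j)_{j\in S},(\mu_j)_{j\notin S})$ given $\theta_i=0$. The vector $X$ is a function of these variables. Let $P'$ be the image of $P$ under
\[
\zeta\mapsto\zeta+xb,\qquad Y_j\mapsto Y_j-xb_j\quad(j\in S).
\]
This map adds $x$ to $X_i$ and leaves every other $X_j$ unchanged. Hence the law of $X$ under $P'$ is its law given $\mu_i=x$.

The distribution of $\log(dP'/dP)$ under $P'$ is the distribution under $P$ of
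\[
\Lambda=\frac{x^2}{2V}+\frac{x\langle a,\zeta\rangle}{V}+\sum_{j\in S}\log\frac{g(Y_j)}{g(Y_j-xb_j)} .
\]
Since $p\phi_{\eta+u}\le g\le\phi_\eta(0)$, the $j$-th summand is at most
\[
\ell/2+O(1)+(Y_j-xb_j)^2/(2u).
\]
Also $\EE(Y_j-xb_j)^2=\eta+pu+x^2b_j^2=O(u)$. By \eqref{budget}, $\Lambda\le(1-\eps\lambda)n/2+\Xi$ for a random variable $\Xi$ with $\EE|\Xi|=O(\sqrt n+|S|)=o(n)$. Markov's inequality shows that $dP'/dP\le v^{1/2-\eps\lambda/4}$ with $P'$-probability $1-o(1)$, uniformly in $x$. Therefore
\[
\PP(\text{reject }H_{0i}\mid\mu_i=x)\le v^{1/2-\eps\lambda/4}\,t_{1i}+o(1).
\]
Integrating over $|x|\le(1-\eps)c_i$ against $N(0,u)$ proves the lemma.
\end{proof}

The matching test rejects when $|X_i|$ is a little above $c_i$ and the other coordinates pass a check. We design the check so that a null statistic can get through only by means of a cancellation of the kind just described.

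\begin{lma}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold and fix $\eps\in(0,1/4)$. There are tests with
\[
t_{1i}\le4v^{-1/2},\qquad t_{2i}\le\Psi(c_i+5\eps\sqrt n)+o(1).
\]
\end{lma}
\begin{proof}
If $u>m^2/p$, then $m\ell\le3\sqrt u\log u=o(n)$. Taking $S=I_i$ in \eqref{ci} gives $c_i^2=n-o(n)$, and the test that rejects when $|X_i|>\sqrt n$ suffices. So assume $u\le m^2/p$, and put $L=\log(m/p)$. Then
\begin{equation}\label{scales}
\log(1/p)\le\ell\le3L,\qquad \log L=o(\log(1/p)).
\end{equation}
In particular $p^sL^t\to0$ for all fixed $s,t>0$. Define the integers
\[
K=\lceil2n/\ell\rceil,\qquad k=\lceil n/L^3\rceil\le K,
\]
and let $\Theta=\{j\in I_i:\theta_j=1\}$.

\medskip\noindent\emph{Step 1: a small family of sets to delete.}
For $S\subset I_i$ let
\[
H(S)=\{j\in I_i:(a^S_j)^2>1/(nL^3)\}.
\]
This set is disjoint from $S$, and $|H(S)|\le nL^3/\lambda$ by Lemma \ref{reg}. For $B\subset I_i$, call $S$ \emph{$B$-stable} if $|H(S)\cap B|<k$.

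Take $\mathcal N$ from Lemma \ref{net}. The \emph{seed} of $h\in\mathcal N$ is the set $\{j\in I_i:|h_j|>6L\}$, truncated to its first $K$ elements if it has more. Let $\mathcal F$ be the smallest family that contains all seeds and satisfies
\[
S\in\mathcal F,\quad |S|<K,\quad \Delta\subset H(S),\quad|\Delta|=k\quad\Longrightarrow\quad S\cup\Delta\in\mathcal F .
\]
Let $\mathcal F_0=\{S\in\mathcal F:|S|<K\}$. Both families are nonrandom.

Each enlargement adds $k$ elements and can be made in at most $(e|H(S)|/k)^k\le(eL^6/\lambda)^k$ ways. So at most $|\mathcal N|(1+eL^6/\lambda)^s\le|\mathcal N|L^{7s}$ members of $\mathcal F$ have size at most $s$. Members of $\mathcal F$ have size less than $2K$, and members of $\mathcal F_0$ have size less than $2n/\ell$. By \eqref{scales}, which also gives $n/(2L)\le K$,
\begin{equation}\label{count}
|\mathcal F|\le L^{15K},\qquad\log|\mathcal F_0|=o(n).
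\end{equation}

\medskip\noindent\emph{Step 2: a bounded unbiased score.}
Let $\psi$ be the identity function clipped at $\pm11L$, and let $T$ denote convolution with $N(0,u)$. Define
\[
F=\frac1{1-p}\sum_{r\ge0}\Big(\frac{-p}{1-p}\Big)^rT^r\psi .
\]
Then $(1-p)F+pTF=\psi$, that is, $\EE F(x+\mu_j)=\psi(x)$ for every $x$. Moreover $|F|\le22L$ and $|F-\psi|=p|F-TF|\le44pL$.

Put $e_j=F(X_j)-\psi(\xi_j)$ for $j\in I_i$. Given $\xi$, the $e_j$ are independent with mean zero. They satisfy $|e_j|\le33L$ always and $|e_j|\le44pL$ when $j\notin\Theta$, so their variances are $O(pL^2)$. We claim that the event
\[
G=\Big\{\Big|\sum_{j\in I_i}a_j^Se_j\Big|\le\frac{\eps\sqrt n}2\ \text{ for all $\Theta$-stable }S\in\mathcal F_0\Big\}
\]
has probability at least $1-v^{-1/2}$.

If $S$ is $\Theta$-stable, then $|H(S)\cap\Theta|<n/L^3$. By Cauchy--Schwarz,
\[
\Big|\sum_{j\in H(S)}a_j^Se_j\Big|\le\lambda^{-1/2}\Big(33L\sqrt{n/L^3}+44pL\sqrt{nL^3/\lambda}\Big)=o(\sqrt n).
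\]
For any fixed $S$, the terms with $j\in I_i\setminus H(S)$ are bounded by $33/\sqrt{nL}$ and have total conditional variance $O(pL^2)$. By Bernstein's inequality, their sum exceeds $\eps\sqrt n/4$ in absolute value with probability at most
\[
2\exp\{-\eps^2n/O(pL^2+L^{-1/2})\}\le2e^{-n}.
\]
A union bound over $\mathcal F_0$, with \eqref{count}, proves the claim.

\medskip\noindent\emph{Step 3: the test and its type II error.}
Put $W_S=\sum_{j\in I_i}a^S_jF(X_j)$. If $|\xi_j|\le11L$ for all $j\in I_i\setminus S$, then
\begin{equation}\label{ident}
W_S=\langle a^S,\xi\rangle-\xi_i+\sum_{j\in I_i}a^S_je_j .
\end{equation}
Let $A$ be the event that some set $B\subset I_i$ has the following three properties:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|X_j|\le L$ for all $j\in I_i\setminus B$;
\item $|S\cap B|\le\eps^2K$ for all $S\in\mathcal F$;
\item $|W_S|\le\eps\sqrt n$ for all $B$-stable $S\in\mathcal F_0$.
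\end{enumerate}
This event is determined by $(X_j)_{j\in I_i}$. We reject $H_{0i}$ if $A$ occurs and $|X_i|>c_i+5\eps\sqrt n$.

The choice $B=\Theta$ works with probability tending to one. Indeed, $\PP(\|\xi\|_\infty\le L)\to1$, and this event gives (a) and \eqref{ident}. By \eqref{count} and \eqref{scales}, (b) fails with probability at most $(4L^{15}p^{\eps^2})^K\to0$. The variable $\langle a^S,\xi\rangle-\xi_i$ is centred normal with variance at most $1$. So it is bounded by $\eps\sqrt n/2$ for all $S\in\mathcal F_0$, except with probability $|\mathcal F_0|e^{-\eps^2n/8}\to0$. Together with $G$ this gives (c). Hence $\PP(A)\to1$, whatever the value of $\theta_i$, and the bound on $t_{2i}$ follows.

\medskip\noindent\emph{Step 4: the type I error.}
Let $\theta_i=0$, so that $X_i=\xi_i$. Define the set of hidden signals $D=\{j\in\Theta:|X_j|\le L\}$. Given $\xi$, the events $\{j\in D\}$ are independent, each with probability at most $pL/\sqrt u\le Lw^{-1/2}<1$. Put $d=\lfloor\eps^2K\rfloor$ and $E_S=\{|S\setminus D|\le d\}$. Then
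\begin{equation}\label{hidden}
\PP(E_S\mid\xi)\le(2L)^{|S|}\,w^{-(|S|-d)/2}.
\end{equation}

Outside an event of probability $2v^{-1/2}$, $G$ holds and $\|\xi-h\|_\infty\le5L$ for some $h\in\mathcal N$. Suppose this is so, and that the test rejects, with $B$ satisfying (a)--(c). Start from the seed of $h$. As long as the current set $S$ has fewer than $K$ elements and is not $(B\cup\Theta)$-stable, add $k$ elements of $H(S)\cap(B\cup\Theta)$. Let $S\in\mathcal F$ be the final set.

Every $j\in S\setminus B$ has $|X_j|\le L$, by (a). Such a $j$ lies in $\Theta$ or in the seed. In the latter case $|\xi_j|>L$, which again forces $j\in\Theta$. Thus $S\setminus B\subset D$, and $E_S$ occurs by (b). There are two cases.

First suppose $|S|\ge K$. By \eqref{count}, \eqref{hidden} and \eqref{scales}, the probability that $E_S$ occurs for some such $S\in\mathcal F$ is at most
\[
L^{15K}(2L)^{2K}w^{-3K/8}\le w^{-K/4}\le v^{-1/2}.
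\]

Next suppose $|S|<K$. Then the seed was not truncated, so $|\xi_j|\le11L$ on $I_i\setminus S$ and \eqref{ident} holds. Also $S$ is both $B$-stable and $\Theta$-stable. From (c), $G$ and $|X_i|>c_i+5\eps\sqrt n$ we get
\begin{equation}\label{big}
|\langle a^S,\xi\rangle|>c_i+3\eps\sqrt n .
\end{equation}
For a fixed $S$, \eqref{ci} gives $c_i^2/V_i(S)\ge n-|S|\ell$. So \eqref{big} has probability at most
\[
\exp\{-(n-|S|\ell)/2-9\eps^2n/2\}.
\]
Furthermore $d\ell\le4\eps^2n$, since $d=0$ if $K=1$, and $K\le4n/\ell$ otherwise. The event \eqref{big} depends only on $\xi$, so we may multiply by \eqref{hidden}. The probability that $E_S$ and \eqref{big} both occur for some $S\in\mathcal F_0$ is therefore at most
\[
|\mathcal F_0|\,(2L)^{2n/\ell}\exp\{-n/2-5\eps^2n/2\}\le v^{-1/2}.
\]
Adding the contributions gives $t_{1i}\le4v^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
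Consider the $i$-th summand $\sqrt{v/u}\,t_{1i}+t_{2i}$ of \eqref{risk}. If $t_{1i}>\sqrt{u/v}$, it exceeds $1$. Otherwise it is at least $\Psi(c_i)-O(\eps)-o(1)$, by Lemma \ref{lower} and $\sqrt u\,v^{-\eps\lambda/4}\to0$. For the test of Lemma \ref{upper} it is at most $4/\sqrt u+\Psi(c_i)+O(\eps)+o(1)$. Since $\eps$ is arbitrary and $\Psi(c_i)\ge\Psi(\sqrt{\lambda n})$ stays away from zero, the theorem follows. Letting $\eps\to0$ slowly in Lemma \ref{upper} gives an ABOS rule.
\end{proof}

An oracle that is told all the other means effectively observes $\mu_i+N(0,V_i(\emptyset))$, where $V_i(\emptyset)=1/(\Sigma^{-1})_{ii}$. To first order its squared cutoff is $V_i(\emptyset)\log v$. The next result says when this cutoff is available without the oracle, and evaluates \eqref{ci} in two models. Write $r_i^2(S)=1-V_i(\emptyset)/V_i(S)$ for the squared partial multiple correlation of $\xi_i$ with $(\xi_j)_{j\in S}$, given the remaining coordinates.

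\begin{crlry}\label{cor}
Let Assumption \ref{a1} hold.
\begin{enumerate}[label=(\roman*)]
\item $c_i^2=V_i(\emptyset)\log v$ if and only if $r_i^2(S)\log v\le|S|\log w$ for all $S\subset I_i$. This holds for every $\Sigma\succeq\lambda I$ and every $i$ if and only if $(1-\lambda)^2\log v\le\log w$.
\item Suppose $\Sigma$ consists of independent blocks of size $g\ge2$, with correlation $\rho\in(0,1)$ within blocks. Then
\[
c_i^2=\max\Big\{(1-\rho)\frac{1+(g-1)\rho}{1+(g-2)\rho}\log v,\ \ \log v-(g-1)\log w\Big\}.
\]
\item Suppose $\Sigma_{ij}=\gamma_i\gamma_j$ for $i\ne j$, with all $|\gamma_j|$ in a fixed compact subset of $(0,1)$. Then
\[
c_i^2=\max\{(1-\gamma_i^2)\log v,\ \log v-m\log w\}+o(\log v).
\]
\end{enumerate}
\end{crlry}
\begin{proof}
(ii) Only deletions within the block of $i$ can help. After $s$ of them the variance is $(1-\rho)(1+1/x)$, where $x=g-1-s+(1-\rho)/\rho$. The expression maximized in \eqref{ci} is a positive multiple of $(z+x)(1+1/x)$, with $z$ not depending on $s$. This is convex in $x$ if $z\ge0$ and increasing otherwise. So the maximum is at $s=0$ or $s=g-1$.

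(i) The first statement is a rearrangement of \eqref{ci}. For the second, let $|S|=s\ge1$. The conditional covariance of $(\xi_j)_{j\in S\cup\{i\}}$ given the rest is $\lambda I+\Gamma$, where $\Gamma\succeq0$ has diagonal entries at most $1-\lambda$. Writing $\Gamma$ as a Gram matrix and using $\|\Gamma_{SS}\|\le s(1-\lambda)$ gives
\[
r_i^2(S)=\frac{\Gamma_{iS}(\lambda I+\Gamma_{SS})^{-1}\Gamma_{Si}}{\lambda+\Gamma_{ii}}\le\frac{\Gamma_{ii}}{\lambda+\Gamma_{ii}}\cdot\frac{s(1-\lambda)}{\lambda+s(1-\lambda)}\le s(1-\lambda)^2 .
\]
Equality holds with $s=1$ for an isolated pair with correlation $1-\lambda$.

(iii) Here $V_i(S)=1-\gamma_i^2+\gamma_i^2/\{1+\sum_{j\in I_i\setminus S}\gamma_j^2/(1-\gamma_j^2)\}$. The sets $\emptyset$ and $I_i$ give the lower bound. If $|S|\le m-\sqrt m$, then $V_i(S)=1-\gamma_i^2+O(m^{-1/2})$. Otherwise $n-|S|\ell\le\max(0,n-m\ell)+n/\sqrt m$. These give the upper bound.
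\end{proof}

\section{ABOS for equicorrelated statistics:}\label{s4}
Now let all correlations equal a fixed $\rho\in[0,1)$, and put $\sigma^2=1-\rho$. As in \citet{RB22}, write
\[
X_i=\mu_i+\sigma Z_i+Q,\qquad i=1(1)m,
\]
with independent $Z_i\sim N(0,1)$ and $Q\sim N(0,\rho)$. An oracle that observes $Q$ faces the independent problem with noise variance $\sigma^2$. By \eqref{bog} its risk is
\[
R_Q=(1+o(1))\,mp\delta_A\Psi(\sigma\sqrt{\log v}).
\]
Assumption \ref{a2} is not needed in this section.

\subsection{The price of not observing the factor:}

\begin{thm}\label{equi}
Let Assumption \ref{a1} hold, and put $c_*^2=\max\{(1-\rho)\log v,\ \log v-m\log w\}$. Then $R_{opt}=(1+o(1))\,mp\delta_A\Psi(c_*)$. Consequently $R_{opt}/R_Q\to1$ if and only if
\begin{equation}\label{th1}
\limsup_{m\to\infty}\ \frac{\rho\log(\delta/p)}{m\log(\sqrt m/p)}\le1 .
\end{equation}
\end{thm}
\begin{proof}
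The sets $\emptyset$ and $I_i$ show that $c_i\ge c_*$, so Theorem \ref{main} gives the lower bound.

For the upper bound a much simpler check is enough. Fix $\eps\in(0,1/4)$, and put $M=\log u$ and $c=c_*+2\sqrt{\eps n}$. Let $A$ be the event that $|X_j|\le M$ for at least $(1-\eps)m$ indices $j\ne i$. Reject $H_{0i}$ if $A$ occurs and $|X_i|>c$. Since $\PP(|X_j|>M)\to0$, Markov's inequality gives $\PP(A)\to1$. Hence $t_{2i}\le\Psi(c)+o(1)$.

Let $\theta_i=0$. A rejection with $|Q|\le\sqrt{\eps n}$ requires $|Z_i|>\sqrt n$, which has probability at most $v^{-1/2}$. Given $Q$ with $|Q|>\sqrt{\eps n}$, the $X_j$ are independent, and $\PP(|X_j|\le M\mid Q)\le Mw^{-1/2}+v^{-\eps/4}$ for $j\ne i$. For such $Q$,
\[
\PP(A\mid Q)\le(4M)^mw^{-(1-\eps)m/2}+4^mv^{-\eps(1-\eps)m/4}\le w^{-(1-2\eps)m/2}+v^{-1/2}.
\]
As $A$ and $X_i$ are independent given $Q$, and $X_i\sim N(0,1)$,
\[
t_{1i}\le2v^{-1/2}+e^{-c^2/2}w^{-(1-2\eps)m/2}\le3v^{-1/2}.
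\]
The last step uses $c^2\ge(1-2\eps)(n-m\ell)+2\eps n$. Since $\eps$ is arbitrary, \eqref{risk} gives the formula for $R_{opt}$.

It follows that $R_{opt}/R_Q\to1$ if and only if $c_*^2/n\to1-\rho$, that is, $\limsup\rho n/(m\ell)\le1$. To rewrite this, note that $\ell=\log(n/p^2)+O(1)$. Put $z=n/\{m\log(m/p^2)\}$ and pass to a subsequence on which $z$ has a limit in $[0,\infty]$. If $n<\sqrt m$, both $z$ and $n/(m\ell)$ tend to $0$. If $n\ge\sqrt m$, then
\[
\tfrac12-o(1)\le\frac{\ell}{\log(m/p^2)}=1+o(1)+\frac{\log z}{\log(m/p^2)},
\]
and again $n/(m\ell)$ has the same limit as $z$. Since $n\sim2\log(\delta/p)$, we obtain \eqref{th1}.
\end{proof}

Beyond \eqref{th1} the gain from correlation is lost gradually. When $\log v/(m\log w)\to\infty$, none of it remains, and $R_{opt}$ is given by \eqref{bog}, as for independent statistics of unit variance.

\subsection{Single cutoff tests on the centred statistics:}
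\citet{RB22} use $U_i=X_i-\bar X$. These statistics work beyond \eqref{rb}, but not all the way to \eqref{th1}.

\begin{thm}\label{mean}
Let Assumption \ref{a1} hold and $\liminf mp>0$. There are nonrandom cutoffs $c$ for which the rule ``reject $H_{0i}$ if $|U_i|>c$'' has $R/R_Q\to1$ if and only if
\begin{equation}\label{th2}
\limsup_{m\to\infty}\ \frac{\log(\delta/p)}{m\sqrt{\log(1/p)}}\le\sqrt{\frac{C(1-\rho)}2}.
\end{equation}
\end{thm}
\begin{proof}
Put $\kappa=un/\{2\sigma^2m^2\log(1/p)\}$. Then \eqref{th2} says $\limsup\kappa\le1$. Let $J\sim\text{Bin}(m-1,p)$ be the number of signals in $I_i$, and put $y_j=uj/(\sigma^2m^2)$. Then
\begin{equation}\label{cost}
j\log(1/p)=y_jn/(2\kappa).
\end{equation}
Given $\theta$, the variable $U_i$ is centred normal with variance $\sigma^2(1-1/m+y_J)+\theta_iu(1-1/m)^2$. For $\theta_i=1$ this is $u(1+o(1))$, uniformly in $J$. Thus $t_{2i}=\Psi(c)+o(1)$.

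Suppose $\limsup\kappa\le1$. Fix $\eps\in(0,1/2)$ and take $c^2=(1+2\eps)\sigma^2n$. Then
\[
t_{1i}\le\sum_j\PP(J=j)\exp\Big\{-\frac{(1+2\eps)n}{2(1+y_j)}\Big\}.
\]
The terms with $y_j\le\eps$ sum to at most $v^{-1/2}$. If $y_j>\eps$, then $m/j=O(u/m)=O(\sqrt{\log(1/p)})$. By \eqref{cost}, uniformly in such $j$,
\[
\PP(J=j)\le(emp/j)^j\le2^{-j}p^{(1-o(1))j}\le2^{-j}e^{-(1-\eps)y_jn/2}.
\]
Now $(1+2\eps)/(1+y)+(1-\eps)y\ge1$ for all $y\ge0$. For $y\le1$ this follows from $1/(1+y)\ge1-y$ and $2/(1+y)\ge y$. For $y\ge1$ it follows from $(1-\eps)y\ge y/(1+y)$. Hence $t_{1i}\le2v^{-1/2}$. Letting $\eps\to0$ slowly gives $R/R_Q\to1$.

Conversely, suppose $R/R_Q\to1$ while $\kappa\ge\kappa_0>1$ along a subsequence. The type II error forces $c^2\le(1+o(1))\sigma^2n$. Fix $y\in(0,\kappa_0-1)$ and put $j=\lceil y\sigma^2m^2/u\rceil$. On the subsequence $u/m\to\infty$. So $j\le m-1$, and $\log(1/p)=O(\log m)=o(n)$. Since $\PP(J\ge j)\ge p^j\ge p\,e^{-yn/(2\kappa_0)}$,
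\[
t_{1i}\ge\exp\Big\{-\frac n2\Big(\frac1{1+y}+\frac y{\kappa_0}+o(1)\Big)\Big\}.
\]
As $1/(1+y)+y/\kappa_0<1$, we get $\sqrt{v/u}\,t_{1i}\to\infty$. This contradicts $R/R_Q\to1$.
\end{proof}

For example, let $\rho>0$ and $p=m^{-\beta}$ with $0<\beta\le1$. The centred statistics match the oracle for $\log\delta$ up to $m\sqrt{C(1-\rho)\beta(\log m)/2}$. The Bayes rule matches it for $\log\delta$ up to $(\beta+1/2)\,m(\log m)/\rho$. Between these thresholds the factor is still free, but no single cutoff test on the $U_i$ is ABOS.

\section{Optimal power under Bayesian FDR control:}\label{s5}
Let $t_1$ and $t_2$ be the averages of $t_{1i}$ and $t_{2i}$ over $i$. The Bayesian FDR \citep{ET02} of a rule is
\[
BFDR=\frac{(1-p)t_1}{(1-p)t_1+p(1-t_2)},
\]
with $0/0=0$, and its power is $1-t_2$. A small level acts like a large loss ratio.

\begin{thm}
Let $\alpha=\alpha_m\in(0,1)$, and let Assumptions \ref{a1} and \ref{a2} hold with $\delta=(1-\alpha)/\alpha$. The supremum of the power over all rules with $BFDR\le\alpha$ is
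\[
\frac2m\sum_{i=1}^m\{1-\Phi(c_i/\sqrt u)\}+o(1).
\]
\end{thm}
\begin{proof}
The constraint is equivalent to $\sqrt{v/u}\,t_1\le1-t_2$, so it implies $t_1\le\sqrt{u/v}$. Averaging Lemma \ref{lower} over $i$ bounds the power by the stated value plus $O(\eps)$. The rule of Lemma \ref{upper} has at least the stated power minus $O(\eps)$. It satisfies the constraint for large $m$, because $\sqrt{v/u}\,t_1\le4/\sqrt u\to0$, while $1-t_2\ge1-\Psi(3\sqrt n)-o(1)$ stays away from zero. Now let $\eps\to0$.
\end{proof}

\section{Discussion:}\label{s6}
Using other coordinates to reduce the noise in $X_i$ means trusting them not to be hidden signals. Each hidden signal has probability roughly $w^{-1/2}$, and the losses require protection against events of probability roughly $v^{-1/2}$. Formula \eqref{ci} balances the two, and this is why the loss ratio enters a condition such as \eqref{rb}.

For a factor shared by all $m$ statistics, the transition occurs only at extremely large losses, so Theorem \ref{equi} supports the usual practice of treating such a factor as known. For factors shared by few statistics it comes early. By Corollary \ref{cor}, for pairs with correlation $\rho$ it occurs at $\log\delta\sim(\rho^{-2}-1)\log(1/p)$. When $\rho=0.9$, the critical $\delta$ is about $p^{-0.23}$.

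We have taken $\Sigma$, $p$ and $u$ to be known. The rule in Theorem \ref{equi} is easy to compute. The rule in Lemma \ref{upper} searches over subsets and serves only to identify the risk, and we do not know whether an efficient or adaptive rule attains that risk in the same generality. We also do not know whether Assumption \ref{a2} can be dropped for a general $\Sigma$, as it can under equicorrelation.

\begin{thebibliography}{99}
\bibitem[Benjamini and Hochberg(1995)]{BH95} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.
\bibitem[Bogdan et al.(2011)]{BCFG11} Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39, 1551--1579.
\bibitem[Borell(1975)]{B75} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
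\bibitem[Cohen et al.(2009)]{CSX09} Cohen, A., Sackrowitz, H. B. and Xu, M. (2009). A new multiple testing method in the dependent case. \emph{Ann. Statist.} 37, 1518--1544.
\bibitem[Datta and Ghosh(2013)]{DG13} Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. \emph{Bayesian Anal.} 8, 111--132.
\bibitem[Efron and Tibshirani(2002)]{ET02} Efron, B. and Tibshirani, R. (2002). Empirical Bayes methods and false discovery rates for microarrays. \emph{Genet. Epidemiol.} 23, 70--86.
\bibitem[Frommlet and Bogdan(2013)]{FB13} Frommlet, F. and Bogdan, M. (2013). Some optimality properties of FDR controlling rules under sparsity. \emph{Electron. J. Stat.} 7, 1328--1368.
\bibitem[Ghosh and Chakrabarti(2026)]{GC26} Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.
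\bibitem[Hall and Jin(2010)]{HJ10} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\bibitem[Jin et al.(2014)]{JZZ14} Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2723--2772.
\bibitem[Kotekal and Gao(2021)]{KG21} Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\bibitem[Kotekal and Gao(2023)]{KG23} Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\bibitem[Li and Zhong(2014)]{LZ14} Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.
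\bibitem[Neuvial and Roquain(2012)]{NR12} Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. \emph{Ann. Statist.} 40, 2572--2600.
\bibitem[Roy and Bhandari(2022)]{RB22} Roy, R. and Bhandari, S. K. (2022). Asymptotic Bayes optimality under sparsity for equicorrelated multivariate normal test statistics. arXiv:2208.11924.
\end{thebibliography}

\end{document}
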